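# OPENNESS OF MULTIFUNCTIONS UNDER DEGENERATE CODERIVATIVE BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove openness theorems for closed-graph multifunctions between Banach spaces whose coderivative, defined by a subdifferential with a fuzzy sum rule, is bounded below only along some vector fields. For uniformly bounded, uniformly Lipschitz fields satisfying local controllability assumptions, we obtain a covering theorem with exact radii for the control distances. Its local form has a converse for the Fréchet coderivative in Asplund spaces. For smooth fields, power-type bounds and a nondegeneracy condition on Lie brackets give openness at a Hölder rate, provided the powers exceed an explicit threshold. The threshold and the exponent are sharp. A multiplier rule for problems with finite dimensional ranges follows.

**MSC 2020.** 49J53, 49J52, 53C17, 90C26.

**Key words.** Abstract subdifferential, coderivative, openness, control distance, Lie bracket, Hölder regularity.

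## 1. INTRODUCTION AND PRELIMINARY RESULTS

Our purpose is to deduce openness from coderivative estimates at points where the coderivative may have a nontrivial kernel. We start from Durea's theorem [9, Theorem 1]. Let $F:X\rightrightarrows Y$ have closed graph, let $y\in F(x)$, and suppose that on $B(x,r)$ the multifunction is upper semicontinuous with nonempty proximinal values. The theorem states that if

$$a\|y^*\|\le\|x^*\|\quad\text{whenever } x^*\in D^*F(x',y')(y^*) \tag{1}$$

at all points $(x',y')$ of the graph in $B(x,r)\times B(y,2ar)$, then $B(y,at)\subset F(B(x,t))$ for $0<t<r$.

The assumptions of semicontinuity and proximinality are known to be unnecessary. Moreover, for the Fréchet coderivative in Asplund spaces, the local form of (1) characterizes openness at a linear rate (see [16], [18]). We therefore weaken (1) itself, in two ways.

First, we replace the two norms in (1) by seminorms which are generated by vector fields and may be degenerate at every point. Under controllability assumptions, the covering holds for the corresponding control balls, with no loss in the constants (Theorem 1). Theorems 2 and 3 give converse statements in Asplund spaces.

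Second, we consider bounds $|\langle y^*,V_i(y')\rangle|\le\kappa\|x^*\|^{\theta_i}$ for unit $y^*$, where the fields $V_i$ are smooth and $0<\theta_i\le1$. A bracket of $V_{i_1},\dots,V_{i_s}$ can then make up for a direction missing from (1), provided that $\sum_j(1-\theta_{i_j})<1$ (Theorem 4). Neither this threshold nor the resulting Hölder exponent can be improved (Proposition 3). Earlier work and the origin of the methods are discussed at the end of Section 2.

Throughout, $X,Y,E$ are real Banach spaces and $F:X\rightrightarrows Y$ has closed graph $\operatorname{Gr}F$. We use the sum norm on $X\times Y$ and the maximum norm on its dual. We put $\operatorname{dist}(A,A')=\inf\{\|z-z'\|\mid z\in A,\ z'\in A'\}$. The set of points at distance less than $r$ from a set or a point $A$ is denoted by $B(A,r)$.

Given a subdifferential $\partial$ on $X\times Y$, the normal cone to a closed set $S$ is $N(S,z)=\partial I_S(z)$, where $I_S$ is the indicator function. We assume the following.

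(A1) On continuous convex functions, $\partial$ is the subdifferential of convex analysis.

(A2) $N(S,z)$ is stable under multiplication by positive numbers.

(A3) If a convex Lipschitz function $g$ attains its minimum over a closed set $S$ at $z$, then for every $\varepsilon>0$ there are $z_1\in B(z,\varepsilon)$, $z_2\in S\cap B(z,\varepsilon)$, $p\in\partial g(z_1)$ and $n\in N(S,z_2)$ with $\|p+n\|<\varepsilon$.

These properties follow from the axioms (P3), (P6), (P7) of [9]. They hold for the Clarke subdifferential on every Banach space and for the Fréchet subdifferential on Asplund spaces (see [18]).

**Definition 1.** The coderivative of $F$ at $(x,y)\in\operatorname{Gr}F$ is given by
$$D^*F(x,y)(y^*)=\{x^*\in X^*\mid (x^*,-y^*)\in N(\operatorname{Gr}F,(x,y))\}.$$

**Definition 2.** A *system* on $E$ is a nonempty convex set $\mathcal V=-\mathcal V$ of maps $V:E\to E$ which have a common bound $M$ and a common Lipschitz constant $L$. It defines the seminorms
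$$|z^*|_{\mathcal V,z}=\sup_{V\in\mathcal V}\langle z^*,V(z)\rangle\qquad(z\in E,\ z^*\in E^*).$$

The flow $e^{tV}$ of $V\in\mathcal V$ exists for all $t$ and satisfies

$$\|e^{tV}z-e^{tV}z'\|\le e^{L|t|}\|z-z'\|,\qquad \|e^{tV}z-z-tV(z)\|\le LMt^2/2. \tag{2}$$

A *trajectory* is a finite concatenation of integral curves of members of $\mathcal V$. Let $R_{\mathcal V}(z,t)$ be the set of endpoints of the trajectories from $z$ of duration at most $t$. The *control distance* and its balls are
$$d_{\mathcal V}(z,z')=\inf\{t\ge0\mid z'\in\overline{R_{\mathcal V}(z,t)}\},\qquad B_{\mathcal V}(z,t)=\{z'\mid d_{\mathcal V}(z,z')<t\}.$$
A composition of flows of total duration at most $t$ is $e^{Lt}$-Lipschitz, and its inverse is a composition of the same kind. It follows that $d_{\mathcal V}$, which may take the value $+\infty$, is symmetric and satisfies the triangle inequality. Also, $\|z-z'\|\le Mt$ whenever $d_{\mathcal V}(z,z')\le t$.

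**Definition 3.** The system $\mathcal V$ is *uniformly controllable on* $A\subset E$ if for every $\varepsilon>0$ there is $\eta>0$ such that $B(z,\eta)\subset B_{\mathcal V}(z,\varepsilon)$ for all $z\in A$. It is *controllable at* $z$ if this holds for $A=\{z\}$.

**Remark 1.** The constant fields of norm at most one form the *standard system*. It is uniformly controllable on $E$, its seminorms are the dual norm, and its control distance is the norm distance.

Let $V_1,\dots,V_m$ be smooth, bounded, Lipschitz fields on $\mathbb R^n$ whose iterated brackets span $\mathbb R^n$ at every point. By the Chow–Rashevskii theorem [19], the system $\{\sum c_iV_i\mid\sum c_i^2\le1\}$ is controllable at every point. By compactness, it is uniformly controllable on bounded sets. Its control distance is the Carnot–Carathéodory distance. If $m<n$, all its seminorms are degenerate. In local questions, the global bounds on the fields can be obtained by a cut-off.

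## 2. MAIN RESULTS

We begin with a form of the multidirectional mean value inequality (compare [6], [1]). A proof from (A1)–(A3) is included.

**Lemma 1.** *Let $S\subset X\times Y$ be closed, let $z\in S$, and let $C\subset X\times Y$ be nonempty and convex, with $\|c\|\le M$ on $C$, where $M>0$. Let $h>0$, $\delta\ge0$ and $R>(M+\delta)h$. Suppose that*
$$\inf_{c\in C}\langle n,c\rangle\le\delta\|n\|\quad\text{for all } w\in S\cap B(z,R),\ n\in N(S,w).$$
*Then $\operatorname{dist}(z+hC,S)\le\delta h$.*

*Proof.* Otherwise there is $\delta'>\delta$ such that $(M+\delta')h<R$ and $\beta:=\operatorname{dist}(z+hC,S)-\delta'h>0$. Define
$$g(w)=\inf\{\|w-z-tc\|-\delta't\mid t\in[0,h],\ c\in C\}.$$
The pairs $(tc,t)$ form a convex set, so $g$ is convex. It is $1$-Lipschitz, $g(z)\le0$, and $g(w)\ge\|w-z\|-(M+\delta')h$.

Let $0<\varepsilon<\min(\beta/4,\,R-(M+\delta')h)$. Ekeland's principle [11] gives $w_0\in S$ with $g(w_0)\le0$ which minimizes $g+\varepsilon\|\cdot-w_0\|$ over $S$. In particular, $\|w_0-z\|\le(M+\delta')h$. By (A1), (A3) and the convex sum rule, there are $w_1\in B(w_0,\varepsilon)$, $w_2\in S\cap B(z,R)$, $p\in\partial g(w_1)$ and $n\in N(S,w_2)$ with $\|p+n\|<2\varepsilon$.

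Put $s=\min(h,\beta/(4M))$. For $t\in[h-s,h]$ and $c\in C$,
$$\|w_1-z-tc\|-\delta't\ge\|w_0-z-hc\|-\varepsilon-Ms-\delta'h>\beta/2.$$
Since $g(w_1)\le\varepsilon<\beta/4$, the infimum defining $g(w_1)$ can be restricted to $t\le h-s$. For $c,c'\in C$ we have $tc+sc'\in(t+s)C$, and hence $g(w_1+sc')\le g(w_1)-\delta's$. Thus $\langle p,c'\rangle\le-\delta'$ for every $c'\in C$. As $\|p\|\le1$,
$$\delta'-2\varepsilon M\le\inf_{c\in C}\langle n,c\rangle\le\delta(1+2\varepsilon).$$
This is false for small $\varepsilon$. □

The next result shows that the graph follows an integral curve in $Y$, up to a controlled error.

**Proposition 1.** *Let $\mathcal W$ be a system on $X$, let $V:Y\to Y$ be bounded, and let $L$ be a Lipschitz constant for $V$ and for all members of $\mathcal W$. Let $(x,y)\in\operatorname{Gr}F$, $T>0$, $\delta\ge0$ and $\eta>\delta Te^{LT}$. Put*
$$K=R_{\mathcal W}(x,T)\times\{e^{tV}y\mid0\le t\le T\}.$$
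*Suppose that*
$$|\langle y^*,V(y')\rangle|\le|x^*|_{\mathcal W,x'}+\delta\|y^*\| \tag{3}$$
*whenever $(x',y')\in\operatorname{Gr}F\cap B(K,\eta)$ and $x^*\in D^*F(x',y')(y^*)$. Then*
$$\operatorname{dist}\big(R_{\mathcal W}(x,T)\times\{e^{TV}y\},\ \operatorname{Gr}F\big)\le\delta Te^{LT}.$$

*Proof.* Let $M>0$ bound all the sums $\|W(u)\|+\|V(v)\|$ with $W\in\mathcal W$. For a positive integer $\ell$ put
$$h=T/\ell,\qquad R=(M+\delta+1)h,\qquad A=L(M+\delta+1)+LM+1.$$
Take $\ell$ so large that $LR<1$ and $(\delta+Ah)Te^{LT}+R<\eta$. For $0\le k\le\ell$ we construct $z_k=(x_k,y_k)\in\operatorname{Gr}F$ and $u_k\in R_{\mathcal W}(x,kh)$ such that
$$q_k:=\|x_k-u_k\|+\|y_k-e^{khV}y\|\le(\delta+Ah)\,kh\,(1+Lh)^k. \tag{4}$$
We start with $z_0=(x,y)$ and $u_0=x$.

Suppose that (4) holds for some $k<\ell$. Then $B(z_k,R)\subset B(K,\eta)$. Consider the convex set $C=\{(W(x_k),V(y_k))\mid W\in\mathcal W\}$. If $n=(x^*,-y^*)$ is normal to $\operatorname{Gr}F$ at a point of $B(z_k,R)$, then (3) and the Lipschitz property give
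$$\inf_{c\in C}\langle n,c\rangle=-|x^*|_{\mathcal W,x_k}-\langle y^*,V(y_k)\rangle\le(\delta+LR)\|n\|.$$
Since $R>(M+\delta+LR)h$, Lemma 1 provides $z_{k+1}\in\operatorname{Gr}F$ and $W_k\in\mathcal W$ with
$$\|z_{k+1}-z_k-h(W_k(x_k),V(y_k))\|\le(\delta+LR)h+h^2.$$
Set $u_{k+1}=e^{hW_k}u_k$. By (2),
$$q_{k+1}\le(1+Lh)q_k+\delta h+Ah^2,$$
which gives (4) for $k+1$. Finally, $q_\ell\le(\delta+Ah)Te^{LT}$, and we let $\ell\to\infty$. □

We can now prove the covering theorem.

**Theorem 1.** *Let $\mathcal W$ and $\mathcal V$ be systems on $X$ and $Y$, let $(x,y)\in\operatorname{Gr}F$ and $a,r>0$, and let $\Omega\subset Y$ be an open set containing $B_{\mathcal V}(y,ar)$. Suppose that:*

a) *$\mathcal W$ is uniformly controllable on $B_{\mathcal W}(x,r)$;*

b) *at every $(x',y')\in\operatorname{Gr}F\cap(B_{\mathcal W}(x,r)\times\Omega)$,*
$$a|y^*|_{\mathcal V,y'}\le|x^*|_{\mathcal W,x'}\quad\text{whenever }x^*\in D^*F(x',y')(y^*). \tag{5}$$

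*Let $0<t\le r$ and $v\in B_{\mathcal V}(y,at)$. Then $v\in\overline{F(B_{\mathcal W}(x,t))}$. If $\mathcal V$ is controllable at $v$, or if $X$ is finite dimensional, then $v\in F(B_{\mathcal W}(x,t))$.*

*In particular, if $\mathcal V$ is controllable at each point of $B_{\mathcal V}(y,ar)$, then this ball may be taken as $\Omega$, and*
$$B_{\mathcal V}(y,at)\subset F(B_{\mathcal W}(x,t))\qquad(0<t\le r). \tag{6}$$

*Proof.* Replacing $\mathcal V$ by $a\mathcal V$, we may assume that $a=1$.

*Claim.* Let $(x_0,y_0)\in\operatorname{Gr}F$, and let $\gamma:[0,T]\to\Omega$ be a trajectory of $\mathcal V$ from $y_0$, where $d_{\mathcal W}(x,x_0)+T<r$. Then for every $\varepsilon>0$ there is $(x',y')\in\operatorname{Gr}F$ with
$$d_{\mathcal W}(x_0,x')<T+\varepsilon,\qquad\|y'-\gamma(T)\|<\varepsilon.$$

Suppose first that $\gamma$ is a single integral curve. We may assume that $T>0$ and $d_{\mathcal W}(x,x_0)+T+\varepsilon<r$. By a) and the compactness of $\gamma([0,T])$, there is $\eta\in(0,\varepsilon)$ such that $B(\gamma([0,T]),\eta)\subset\Omega$ and
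$$B(u,\eta)\subset B_{\mathcal W}(u,\varepsilon)\subset B_{\mathcal W}(x,r)\quad\text{for all }u\in R_{\mathcal W}(x_0,T).$$
Proposition 1 applies with $\delta=0$. It gives a point of the graph at distance less than $\eta$ from $R_{\mathcal W}(x_0,T)\times\{\gamma(T)\}$, and this point is as required.

In general we use induction on the number of arcs. Apply the claim, with a small $\varepsilon'$, to $\gamma$ without its last arc. Then restart the last arc from the point obtained. By (2), the new arc is uniformly within $\varepsilon'e^{LT}$ of the old one. For small $\varepsilon'$ it therefore lies in $\Omega$, and the strict inequality involving $r$ still holds. The case of a single arc now proves the claim.

Choose $T$ and $\sigma>0$ with $d_{\mathcal V}(y,v)<T$ and $T+3\sigma<t$. Then $v\in\overline{R_{\mathcal V}(y,T)}$, and all trajectories from $y$ of duration at most $T$ lie in $\Omega$. By the claim,
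$$v\in\overline{F(B_{\mathcal W}(x,T+\sigma))}. \tag{7}$$
This proves the first assertion.

For the second, it suffices to find $(x_k,y_k)\in\operatorname{Gr}F$ converging in norm to some $(u,v)$, with $d_{\mathcal W}(x,x_k)\le T+3\sigma$. Indeed, $v\in F(u)$ because the graph is closed. Also $d_{\mathcal W}(x_k,u)\to0$ by a), so $d_{\mathcal W}(x,u)<t$.

If $X$ is finite dimensional, such a sequence is provided by (7), since control balls are bounded.

Suppose that $\mathcal V$ is controllable at $v$. We construct $(x_k,y_k)\in\operatorname{Gr}F$, $k\ge1$, with
$$d_{\mathcal W}(x,x_1)<T+\sigma,\qquad d_{\mathcal V}(y_k,v)<2^{-k}\sigma,\qquad d_{\mathcal W}(x_k,x_{k+1})<2^{1-k}\sigma.$$
The first point exists by (7) and controllability at $v$. Once $(x_k,y_k)$ has been found, we have $d_{\mathcal W}(x,x_k)+2^{-k}\sigma<T+3\sigma$. The trajectories from $y_k$ of duration at most $2^{-k}\sigma$ lie in $B_{\mathcal V}(v,\sigma)\subset\Omega$, and their endpoints come arbitrarily close to $v$. The claim and controllability at $v$ then give $(x_{k+1},y_{k+1})$. The sequence $(x_k)$ is Cauchy in norm, $y_k\to v$, and $d_{\mathcal W}(x,x_k)<T+3\sigma$, as needed.

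Finally, by the triangle inequality, a control ball is open if the system is controllable at each of its points. This gives the last assertion. □

**Remark 2.** For the standard systems, (5) is (1). Thus Theorem 1 contains [9, Theorem 1], without its hypotheses a) and c), with $B(y,ar)$ in place of $B(y,2ar)$, and with $t=r$ allowed. We do not claim this special case as new.

We turn to the necessity of the assumptions. Recall that $n$ is a Fréchet normal to $S$ at $z$ if $\langle n,w-z\rangle\le o(\|w-z\|)$ as $w\to z$ in $S$.

**Proposition 2.** *Let $\mathcal W,\mathcal V$ be systems on $X,Y$, let $(x,y)\in\operatorname{Gr}F$ and $a>0$. If $B_{\mathcal V}(y,at)\subset\overline{F(B_{\mathcal W}(x,t))}$ for all small $t>0$, then the Fréchet coderivative satisfies (5) at $(x,y)$.*

*Proof.* Let $(x^*,-y^*)$ be a Fréchet normal to the graph at $(x,y)$. Fix $V\in\mathcal V$ and $0<a'<a$. For small $t$ there is $(x_t,y_t)\in\operatorname{Gr}F$ with $d_{\mathcal W}(x,x_t)<t$ and $\|y_t-e^{a'tV}y\|\le t^2$. Then $x_t-x=O(t)$ and $y_t-y=a'tV(y)+O(t^2)$. Integration along trajectories of $\mathcal W$, followed by passage to the closure, gives
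$$\langle x^*,x_t-x\rangle\ge-t|x^*|_{\mathcal W,x}-O(t^2).$$
On the other hand, $\langle x^*,x_t-x\rangle-\langle y^*,y_t-y\rangle\le o(t)$. Hence $-a'\langle y^*,V(y)\rangle\le|x^*|_{\mathcal W,x}$. Take the supremum over $V\in\mathcal V=-\mathcal V$ and let $a'\to a$. □

**Theorem 2.** *Let $X,Y$ be Asplund spaces, let $\partial$ be the Fréchet subdifferential, and let $(x,y)\in\operatorname{Gr}F$. Suppose that the system $\mathcal W$ is uniformly controllable on a neighborhood of $x$ and that the system $\mathcal V$ is controllable at each point near $y$. For every $a>0$ the following are equivalent:*

a) *(5) holds at all $(x',y')\in\operatorname{Gr}F$ near $(x,y)$;*

b) *there is $\tau>0$ such that $B_{\mathcal V}(y',at)\subset F(B_{\mathcal W}(x',t))$ for all $t\in(0,\tau]$ and all $(x',y')\in\operatorname{Gr}F$ near $(x,y)$.*

*Proof.* Control balls of small radius have uniformly small diameter in norm. So, under a), Theorem 1 applies at all points of the graph near $(x,y)$, with one small radius $r=\tau$ and with a fixed small norm ball around $y$ as $\Omega$. This gives b). The converse is Proposition 2. □

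In particular, (5) determines the exact rate of openness between the Carnot–Carathéodory spaces of Remark 1. We can also identify the systems for which a degenerate bound forces openness.

**Theorem 3.** *Let $\mathcal V$ be a system on an Asplund space $Y$, and let $\partial$ be the Fréchet subdifferential. The following are equivalent:*

a) *$\mathcal V$ is controllable at every point;*

b) *for every Asplund space $X$, every closed-graph $F:X\rightrightarrows Y$ which satisfies*
$$|y^*|_{\mathcal V,y'}\le\|x^*\|\quad\text{for all }(x',y')\in\operatorname{Gr}F,\ x^*\in D^*F(x',y')(y^*) \tag{8}$$
*maps open sets onto open sets.*

*Proof.* Under a), apply Theorem 1 with the standard system on $X$ and $\Omega=Y$. For $(x,y)\in\operatorname{Gr}F$, the set $F(B(x,t))$ contains $B_{\mathcal V}(y,t)$, which is a neighborhood of $y$.

Conversely, fix $y\in Y$ and define $F:\mathbb R\rightrightarrows Y$ by $F(t)=\{v\mid d_{\mathcal V}(y,v)\le t\}$. Its graph is closed, by the definition of $d_{\mathcal V}$. The triangle inequality gives $B_{\mathcal V}(v,\tau)\subset F(B(t,\tau))$ for $(t,v)\in\operatorname{Gr}F$ and $\tau>0$. So (8) holds by Proposition 2. By b), the set $F(B(0,\varepsilon))=B_{\mathcal V}(y,\varepsilon)$ is open for every $\varepsilon>0$. □

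The last multifunction gives equality in (6), so the covered ball cannot be enlarged. The next example shows that the closure in Theorem 1 cannot always be omitted.

**Example 1.** Let $X=\ell^2$, with the standard system and the usual basis $(e_n)$. Let $\mathcal V$ consist of the constant fields $(c,0)$, $|c|\le1$, on $Y=\mathbb R^2$. Define $F$ by
$$\operatorname{Gr}F=\{(0,(0,0))\}\cup\{(se_n,(s,1/n))\mid s\in\mathbb R,\ n\ge1\}.$$
This set is closed, because norm convergence of $s_ke_{n_k}$ with $n_k\to\infty$ forces $s_k\to0$. The hypothesis of Proposition 2 holds with $a=1$ at every point of the graph, so the Fréchet coderivative satisfies (8). However, $(s,0)\notin F(X)$ for $s\ne0$.

We now weaken the coderivative bound further, and measure openness in the norms.

**Definition 4.** Let $0<\alpha\le1$. The multifunction $F$ is *$\alpha$-open around* $(x,y)\in\operatorname{Gr}F$ if there are $c,\tau>0$ such that $B(y',ct^{1/\alpha})\subset F(B(x',t))$ for all $t\in(0,\tau]$ and all $(x',y')\in\operatorname{Gr}F$ near $(x,y)$.

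Let $V_1,\dots,V_m$ be vector fields of class $C^\infty$ near $y\in Y$. After multiplication by a Lipschitz cut-off equal to one near $y$, we may assume that they are bounded and $L$-Lipschitz on $Y$. Put $[U,V]=V'U-U'V$. For a multi-index $I=(i_1,\dots,i_s)$, define a field $V_I$ and maps $\Psi_I(t_1,\dots,t_s)$ recursively by
$$V_{(i)}=V_i,\qquad V_{(i,J)}=[V_i,V_J],$$
$$\Psi_{(i)}(t)=e^{tV_i},\qquad\Psi_{(i,J)}(t,\tau)=\Psi_J(\tau)^{-1}\circ e^{-tV_i}\circ\Psi_J(\tau)\circ e^{tV_i}.$$
Thus $\Psi_I(t_1,\dots,t_s)$ is a composition of flows $e^{\pm t_jV_{i_j}}$, whose number depends only on $s$. The following formula is classical (see [12]).

**Lemma 2.** *Near $(0,y)$ we have $\Psi_I(t_1,\dots,t_s)z=z+t_1\cdots t_s\,G_I(t_1,\dots,t_s,z)$, where $G_I$ is smooth and $G_I(0,z)=V_I(z)$.*

*Proof.* The map $\Psi_I$ is smooth near $(0,y)$ and is the identity when some $t_j$ vanishes. Applying the fundamental theorem of calculus in each $t_j$ gives the factorization.

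The value of $G_I(0,z)$ is clear for $s=1$. Let $I=(i,J)$, fix a small $t$, and put $\Phi=e^{tV_i}$. Let $\pi$ be the product of the coordinates of $\tau$. By induction, as $\tau\to0$,
$$\Psi_I(t,\tau)z=z+\pi\big(\Phi'(z)^{-1}V_J(\Phi z)-V_J(z)\big)+o(|\pi|).$$
So $tG_I(t,0,z)=\Phi'(z)^{-1}V_J(\Phi z)-V_J(z)$. Differentiation at $t=0$ yields $G_I(0,z)=[V_i,V_J](z)$. □

Given $\theta_1,\dots,\theta_m\in(0,1]$, we attach to $I=(i_1,\dots,i_s)$ the number
$$\alpha(I)=1-\frac{s-1}{\theta_{i_1}+\dots+\theta_{i_s}}.$$
It is positive exactly when $\sum_j(1-\theta_{i_j})<1$. If all $\theta_i=1$, it equals $1/s$.

**Theorem 4.** *Let $(x,y)\in\operatorname{Gr}F$, let $V_1,\dots,V_m$ be $C^\infty$ fields near $y$, and let $\theta_1,\dots,\theta_m\in(0,1]$. Let $\mathcal I$ be a finite set of multi-indices, and let $\alpha\in(0,1]$ satisfy $\alpha\le\alpha(I)$ for all $I\in\mathcal I$. Suppose that there is $\kappa\ge1$ such that, for all $(x',y')\in\operatorname{Gr}F$ near $(x,y)$, all unit $y^*$ and all $x^*\in D^*F(x',y')(y^*)$:*

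a) $|\langle y^*,V_i(y')\rangle|\le\kappa\|x^*\|^{\theta_i}$ *for $i=1,\dots,m$;*

b) $\|x^*\|+\sum_{I\in\mathcal I}|\langle y^*,V_I(y)\rangle|\ge1/\kappa$.

*Then $F$ is $\alpha$-open around $(x,y)$.*

*Proof.* Put $\omega_i=1-(1-\alpha)\theta_i\in[\alpha,1]$. The inequality $\alpha\le\alpha(I)$ is equivalent to
$$\omega_{i_1}+\dots+\omega_{i_s}\le1. \tag{9}$$
In Steps 1–3, $(x',y')\in\operatorname{Gr}F$ is sufficiently close to $(x,y)$ and $h\in(0,1]$ is sufficiently small. All constants and smallness conditions are uniform in these variables.

*Step 1: following one field.* We show that for every $\varepsilon>0$ there is $A_\varepsilon$ with the following property. If $|t|\le\kappa h^{\omega_i}$, then some $(x'',y'')\in\operatorname{Gr}F$ satisfies
$$\|x''-x'\|\le A_\varepsilon h^\alpha,\qquad\|y''-e^{tV_i}y'\|\le\varepsilon h. \tag{10}$$

We may assume that $t\neq0$. Choose $\mu_0\in(0,1]$ with $2\kappa^2\mu_0^{\theta_i}<\varepsilon$ for all $i$, and put $\mu=\mu_0h^{1-\alpha}$. For $q\ge0$ we have $q^{\theta_i}\le\mu^{\theta_i-1}q+\mu^{\theta_i}$. So a) and (A2) give, near $(x,y)$ and for arbitrary $y^*$,
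$$|\langle y^*,V_i(\cdot)\rangle|\le\lambda\|x^*\|+\delta\|y^*\|,\qquad\text{where }\lambda=\kappa\mu^{\theta_i-1},\quad\delta=\kappa\mu^{\theta_i}.$$
For small $h$ we have $e^{L|t|}\le2$. By the definition of $\omega_i$,
$$\lambda|t|\le\kappa^2\mu_0^{-1}h^\alpha,\qquad\delta|t|e^{L|t|}\le2\kappa^2\mu_0^{\theta_i}h<\varepsilon h.$$
Apply Proposition 1 at $(x',y')$ with $V=(\operatorname{sign}t)V_i$, $T=|t|$, $\eta=\varepsilon h$, and with $\mathcal W$ the set of constant fields of norm at most $\lambda$. The set $B(K,\eta)$ lies within $O(h^\alpha)$ of $(x',y')$, hence in the region where a) holds. We obtain (10) with $A_\varepsilon=\kappa^2\mu_0^{-1}+\varepsilon$.

*Step 2: reaching the target modulo brackets.* Let $\|v-y'\|\le h$. Consider the convex set
$$C=\Big\{\Big(\xi,\ \frac{v-y'}h-\sum_{I\in\mathcal I}c_IV_I(y)\Big)\ \Big|\ \|\xi\|\le\kappa,\ |c_I|\le\kappa\Big\},$$
which is bounded independently of $h,v,y'$. For a normal $n=(x^*,-y^*)$ to the graph at a point near $(x,y)$, b) and (A2) give
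$$\inf_{c\in C}\langle n,c\rangle\le-\kappa\|x^*\|+\|y^*\|-\kappa\sum_{I\in\mathcal I}|\langle y^*,V_I(y)\rangle|\le0.$$
By Lemma 1 with $\delta=0$, there are $(x_1,y_1)\in\operatorname{Gr}F$ and numbers $|c_I|\le\kappa$ such that
$$\|x_1-x'\|\le(\kappa+1)h,\qquad\Big\|y_1+h\sum_{I\in\mathcal I}c_IV_I(y)-v\Big\|\le\frac h6. \tag{11}$$

*Step 3: producing the brackets.* For $I=(i_1,\dots,i_s)\in\mathcal I$, choose the times
$$t_j=h^{\omega_{i_j}}\quad(2\le j\le s),\qquad t_1=c_I\,h^{1-\sum_{j\ge2}\omega_{i_j}}.$$
Their product is $c_Ih$. By (9), $|t_j|\le\kappa h^{\omega_{i_j}}$ for every $j$. Let $\Psi$ be the composition, in a fixed order, of the maps $\Psi_I(t_1,\dots,t_s)$ for $I\in\mathcal I$. All the times tend to zero with $h$. Lemma 2 and the continuity of the $G_I$ at $(0,y)$ therefore give
$$\Big\|\Psi y_1-y_1-h\sum_{I\in\mathcal I}c_IV_I(y)\Big\|\le\frac h6. \tag{12}$$

The map $\Psi$ is a composition of $\ell$ flows of the kind treated in Step 1, where $\ell$ depends only on $\mathcal I$. Each of them is $2$-Lipschitz. Starting from $(x_1,y_1)$, apply Step 1 to these flows in succession, with $\varepsilon=2^{-\ell}/6$. This is permitted, since all the intermediate points are within $O(h^\alpha)$ of $(x',y')$. We obtain $(x_2,y_2)\in\operatorname{Gr}F$ with
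$$\|x_2-x_1\|\le\ell A_\varepsilon h^\alpha,\qquad\|y_2-\Psi y_1\|\le2^\ell\varepsilon h=h/6.$$

Together with (11) and (12), this gives constants $A,\rho,h_0>0$ with the following property. If $(x',y')\in\operatorname{Gr}F\cap B((x,y),\rho)$, $0<h\le h_0$ and $\|v-y'\|\le h$, then some $(x_2,y_2)\in\operatorname{Gr}F$ satisfies
$$\|x_2-x'\|\le Ah^\alpha,\qquad\|y_2-v\|\le h/2. \tag{13}$$

*Step 4: iteration.* Put $A'=A/(1-2^{-\alpha})$. Let $(x',y')\in\operatorname{Gr}F\cap B((x,y),\rho/2)$, and suppose that $h=\|v-y'\|\in(0,h_0]$ satisfies $A'h^\alpha+2h<\rho/2$. Apply (13) repeatedly, with $h,h/2,h/4,\dots$ and the same $v$. The successive points stay in $B((x,y),\rho)$ and converge to a point $(u,v)\in\operatorname{Gr}F$ with
$$\|u-x'\|\le A'\|v-y'\|^\alpha.$$
Hence $F$ is $\alpha$-open around $(x,y)$, with $c=(A')^{-1/\alpha}$. □

The number $\alpha(I)$ is optimal for every length of the bracket and every choice of the powers, even among $C^1$ maps.

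**Proposition 3.** *Let $s\ge2$, let $\theta_1,\dots,\theta_s\in(0,1]$, and put $\alpha=\alpha((1,\dots,s))$. On the Euclidean space $\mathbb R^s$ take*
$$V_j=e_j\quad(j<s),\qquad V_s(y)=y_1\cdots y_{s-1}e_s,\qquad\mathcal I=\{(1),\dots,(s-1),(1,\dots,s)\}.$$
*There is a $C^1$ map $f:\mathbb R^s\to\mathbb R^s$ with $f(0)=0$ whose Fréchet coderivative satisfies* a) *and* b) *of Theorem 4 near the origin, and such that:*

(i) *if $\alpha>0$, then $f$ is not $\beta$-open around $(0,0)$ for any $\beta\in(\alpha,1]$;*

(ii) *if $\alpha\le0$, then $f(\mathbb R^s)$ is not a neighborhood of $0$.*

*Proof.* Since $V_{(1,\dots,s)}=e_s$, condition b) is automatic. For a $C^1$ map, $x^*=f'(x)^*y^*$ is locally bounded for unit $y^*$. So a) for larger powers implies a) for smaller ones, with another $\kappa$. If $\alpha<0$, we may therefore increase the $\theta_j$ until $\alpha=0$.

Assume then that $\alpha\ge0$. The numbers $\omega_j=1-(1-\alpha)\theta_j$ belong to $[\alpha,1)$ and have sum one. Define
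$$\nu(x)=\sum_{j<s,\ \omega_j>0}|x_j|^{1/\omega_j}+|x_s|^{1/\alpha},$$
where the last term is omitted if $\alpha=0$. Put
$$g(x)=x_s\,\nu(x)^{1-\alpha},\qquad f(x)=(x_1,\dots,x_{s-1},g(x)).$$
The function $\nu$ is $C^1$. On the unit cube, $|x_j|\le\nu^{\omega_j}$ for $j<s$ and $|x_s|\le\nu^\alpha$, with the convention $0^0=1$. Consequently, on this cube minus the origin and for some constant $A$,
$$\nu^{1-\alpha}\le\partial_sg\le A\nu^{1-\alpha},\qquad|\partial_jg|\le A\nu^{1-\omega_j}\quad(j<s),\qquad|x_1\cdots x_{s-1}|\le\nu^{1-\omega_s}. \tag{14}$$
If $\alpha=0$, then $g$ is clearly $C^1$. If $\alpha>0$, it is $C^1$ off the origin, and its gradient tends to zero there by (14). In both cases $g$ is $C^1$, and (14) also holds at the origin.

Let $\|y^*\|=1$ and $x^*=f'(x)^*y^*$. Then $x_s^*=y_s^*\partial_sg$, and $x_j^*=y_j^*+y_s^*\partial_jg$ for $j<s$. For every $j\le s$,
$$|y_s^*|\,\nu^{1-\omega_j}\le\big(|y_s^*|\,\nu^{1-\alpha}\big)^{\theta_j}\le\|x^*\|^{\theta_j}.$$
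By (14), it follows that $|\langle y^*,V_s(f(x))\rangle|\le\|x^*\|^{\theta_s}$ and that $|y_j^*|\le\|x^*\|+A\|x^*\|^{\theta_j}$ for $j<s$. This proves a).

Finally, let $h>0$. If $\alpha>0$, the only solution of $f(x)=he_s$ is $x=h^\alpha e_s$. If $\alpha=0$, there is no solution. Assertions (i) and (ii) follow. □

We close the section with a comparison with earlier work. The coderivative criteria in [9], [15], [16, Section 5.4] and [18] yield openness at a linear rate in the norms. Hence they cannot apply to the maps of Proposition 3(i), for which Theorem 4 gives the exact exponent. The directional criteria of [10] and [8] also use inequalities along prescribed directions. Their directions form fixed cones, and the conclusion is confined to those cones. Here the directions vary with the point, which is what allows a full neighborhood to be covered.

Openness at nonlinear rates has been characterized through primal high-order variations in [13], [4], [14] and [8]. Coderivative conditions of a different kind appear in [5], and conditions on higher derivatives giving estimates at a fixed base point appear in [20]. Dinh and Pham [8] ask for a necessary and sufficient coderivative condition for nonlinear openness. Theorem 2 supplies one for openness measured by control distances, but it does not settle their general question.

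Our methods have several sources. The principle that a closed set whose normals annihilate some vector fields is invariant under their flows and brackets is due to Bony [3]; Ledyaev [17] gave an infinite dimensional version. Proposition 1 is a quantitative relative of the approximate invariance results of Clarke, Ledyaev and Radulescu [7]. The exponent $1/s$, which corresponds to $\theta_i=1$, is familiar from sub-Riemannian geometry [19] and from degenerate eikonal equations [2]. The concluding iterations in Theorems 1 and 4 follow the usual Banach–Graves scheme. To our knowledge, the new results are the exact coderivative criterion for control distances, with its converses, and Theorem 4 with its sharp threshold and exponent.

## 3. AN APPLICATION TO AN OPTIMIZATION PROBLEM

In this section $X$ remains a Banach space, while the range spaces are finite dimensional. We add the following assumption, which is implied by (P8) of [9].

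(A4) If $z_k\to z$ in a closed set $S$, $n_k\in N(S,z_k)$ and $n_k\to n$ in norm, then $n\in N(S,z)$.

Condition b) of Theorem 4 can then be checked at the reference point.

**Corollary 1.** *Let $Y$ be finite dimensional, let* (A4) *hold, and suppose that $C^\infty$ fields $V_i$ and powers $\theta_i\in(0,1]$ satisfy condition* a) *of Theorem 4 near $(x,y)\in\operatorname{Gr}F$. Suppose also that $y^*=0$ whenever*
$$0\in D^*F(x,y)(y^*)\quad\text{and}\quad\langle y^*,V_I(y)\rangle=0\ \text{ for all } I \text{ with }\alpha(I)>0. \tag{15}$$
*Then $F$ is $\alpha$-open around $(x,y)$ for some $\alpha>0$.*

*Proof.* Choose a finite set $\mathcal I$ of multi-indices with $\alpha(I)>0$ whose brackets at $y$ span the same space as all the brackets in (15). If condition b) of Theorem 4 failed for every $\kappa$ and every neighborhood, there would be $(x_k,y_k)\to(x,y)$ in the graph, unit $y_k^*$, and $x_k^*\in D^*F(x_k,y_k)(y_k^*)$ with
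$$\|x_k^*\|+\sum_{I\in\mathcal I}|\langle y_k^*,V_I(y)\rangle|\to0.$$
A subsequence of $(y_k^*)$ converges to a unit $y^*$. By (A4), this $y^*$ satisfies (15), a contradiction. So Theorem 4 applies with $\alpha=\min_{I\in\mathcal I}\alpha(I)$, or with $\alpha=1$ if $\mathcal I$ is empty. □

Let $Y,Z$ be finite dimensional spaces, ordered by closed convex pointed cones $Y_+,Z_+$, with $\operatorname{int}Y_+\ne\emptyset$. Let $F:X\rightrightarrows Y$ and $G:X\rightrightarrows Z$ have closed graphs, and put $H(x)=F(x)\times G(x)$. As in [9], consider the problem
$$(\mathrm P)\qquad\min F(x)\quad\text{subject to}\quad0\in G(x)+Z_+.$$
A point $(x_0,y_0)\in\operatorname{Gr}F$ is a *weak local minimum* if $x_0$ is feasible and $F(x)\cap(y_0-\operatorname{int}Y_+)=\emptyset$ for all feasible $x$ near $x_0$.

**Theorem 5.** *Let* (A1)–(A4) *hold on $X\times Y\times Z$. Let $(x_0,y_0)$ be a weak local minimum of* (P), *and let $z_0\in G(x_0)\cap(-Z_+)$. Suppose that $C^\infty$ fields $V_i$ near $(y_0,z_0)$ and powers $\theta_i\in(0,1]$ satisfy condition* a) *of Theorem 4 for $H$ near $(x_0,y_0,z_0)$. Then there is $(y^*,z^*)\ne(0,0)$ such that*
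$$0\in D^*H(x_0,y_0,z_0)(y^*,z^*)$$
*and*
$$\langle(y^*,z^*),V_I(y_0,z_0)\rangle=0\quad\text{for every } I=(i_1,\dots,i_s)\text{ with }\sum_j(1-\theta_{i_j})<1. \tag{16}$$

*Proof.* Suppose that there is no such pair. The graph of $H$ is closed, so by Corollary 1 the image of every neighborhood $U$ of $x_0$ is a neighborhood of $(y_0,z_0)$. Fix $q\in\operatorname{int}Y_+$. For small $\varepsilon>0$ there is then $x\in U$ with $(y_0-\varepsilon q,z_0)\in H(x)$. This $x$ is feasible, which contradicts weak local minimality. □

**Remark 3.** With no vector fields, Theorem 5 gives the multiplier of [9, Theorem 5]. The relations (16) can exclude more points. For instance, take $g$ from Proposition 3 with $\alpha>0$, use the limiting subdifferential, and minimize $g(x)$ subject to $x_1=\dots=x_{s-1}=0$. The origin has a nonzero multiplier, because $f'(0)$ is singular. No nonzero multiplier satisfies (16), since the brackets occurring there span $\mathbb R^s$.
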